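# Volterra Sweeping Processes on Sets of Positive Essential Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the tube of radius $\delta$ around a $\rho$-prox-regular set, the metric projection multiplies the Hausdorff measure of noncompactness by at most $(1-\delta/\rho)^{-1}$. Every ball-compact set satisfies the same estimate. We ask which closed subsets of a separable Hilbert space satisfy it, and whether it is enough to solve the sweeping process. We characterize the estimate by a chord inequality along weakly convergent sequences, and by a new quantity, the essential reach, evaluated on the enlargements of the set. We then prove that Volterra sweeping processes with multivalued perturbations are solvable for arbitrary closed moving sets whose essential reach is bounded away from zero. This class contains the prox-regular and the ball-compact sets, and is stable under finite unions and addition of compact sets. It follows that the projection estimate gives existence for uniformly subsmooth sets. In general it does not: we construct a weakly compact set that satisfies the estimate with constant one, but from one point of which a constant force produces no trajectory. Applications are given to contact with a rough foundation and to a fishery with alternative conservation targets.

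## 1 Introduction

In Moreau's sweeping process [19], a point of a Hilbert space $\mathcal H$ is kept inside a moving closed set by reactions normal to that set. We are concerned with its version with memory and a set-valued force,

$$
\begin{cases}
\dot x(t)\in -N(C(t);x(t))+f_1(t,x(t))+\displaystyle\int_0^t f_2(t,s,x(s))\,ds+F(t,x(t)) & \text{a.e. } t\in I,\\
x(0)=x_0\in C(0).
\end{cases}\tag{1}
$$

Here $I=[0,T]$, $N$ is the Clarke normal cone, $f_1$ and $f_2$ are Lipschitz on bounded sets, and $F$ is upper semicontinuous with convex values. The issue is which sets $C(t)$ can be allowed when $\mathcal H$ is infinite-dimensional.

The existence theory has followed two lines. The first asks for regularity. Moreau treated convex sets, and Colombo and Goncharov [9] and Edmond and Thibault [12], among others, treated prox-regular ones. For a fixed set, Bernicot and Venel [3] required prox-regularity only in the direction of the force. The second line asks for compactness. Benabdellah [2], Colombo and Goncharov [9] and Thibault [23] allowed arbitrary closed sets in finite dimensions, and Jourani and Vilches [18] allowed ball-compact, positively $\alpha$-far sets. The two lines use different convergence arguments; see Garrido and Vilches [14]. The division persists for processes with memory, which were studied by Colombo and Kozaily [10], by Bouach, Haddad and Thibault [4], and by Pérez-Aros, Torres-Valdebenito and Vilches [21].

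The work closest to ours is that of Jourani, Narváez and Vilches [16], continued in [17]. They solve (1) for $\rho$-prox-regular sets when either the sets are ball-compact or

$$
\beta(F(t,A))\le k_r(t)\,\beta(A)\qquad\text{for all } A\subset r\mathbb B,\ r>0, \tag{2}
$$

where $\beta$ is the Hausdorff measure of noncompactness and $k_r\in L^1(I)$. To propagate $\beta$ along the catching-up scheme, they use the following property of a $\rho$-prox-regular set $S$ [16, Lemma 3]:

$$
\beta(\operatorname{Proj}_S(B))\le\frac{\beta(B)}{1-\delta/\rho}\qquad\text{for } 0<\delta<\rho\text{ and bounded } B\subset\{d_S<\delta\}. \tag{$\mathrm P_\rho$}
$$

This inequality also holds for every ball-compact set, however irregular, because its left side is then zero. It is therefore common to both lines of the theory, which suggests a question.

> *Which closed sets satisfy $(\mathrm P_\rho)$, and is $(\mathrm P_\rho)$ by itself enough to solve the sweeping process?*

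We answer both parts by means of an infinitesimal form of $(\mathrm P_\rho)$, which defines what we call the *essential reach* of a set. It is related to Federer's reach [13] as the essential spectrum is related to the spectrum (Remark 2).

1. A closed set satisfies $(\mathrm P_\rho)$ if and only if it satisfies an explicit chord inequality, if and only if its $\varepsilon$-enlargements have essential reach at least $\rho-\varepsilon$. For uniformly subsmooth sets, $(\mathrm P_\rho)$ says exactly that the essential reach is at least $\rho$ (Theorem 7).
2. Problem (1) is solvable for arbitrary closed Lipschitz moving sets of essential reach at least $\rho>0$ (Theorem 8). This contains both existence assertions of [16, Theorem 7] and the finite-dimensional theorem for closed sets. It also covers finite unions of prox-regular sets and sums of a prox-regular and a compact set, for which we know of no earlier general existence theorem in infinite dimensions, even without perturbations.
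3. Condition $(\mathrm P_\rho)$ therefore suffices for uniformly subsmooth sets, and for small enlargements of arbitrary closed sets (Corollary 10). It does not suffice in general, even with $\rho=\infty$, for a weakly compact, positively $\alpha$-far set translated at constant speed (Theorem 11).

Since uniqueness fails for such sets, there is no solution operator to which a fixed-point theorem could be applied. We work instead with a catching-up scheme on suitably shifted partitions, and show that its defect of strong convergence obeys a Grönwall inequality.

Sections 2 and 3 fix the notation and the hypotheses, and Section 4 contains the calculus of the essential reach and two lemmas. The three results above are proved in Sections 5, 6 and 7. Sections 8 and 9 treat nonconvex variants of the two models of [16], and Section 10 concludes.

## 2 Mathematical preliminaries

Throughout, $\mathcal H$ is a separable real Hilbert space with closed unit ball $\mathbb B$. The subscript $w$ indicates the weak topology, and $1/\infty=0$. For a nonempty closed set $S$, we write $d_S$ for the distance function, $\operatorname{Proj}_S(z)$ for the possibly empty set of nearest points, and $\operatorname{Proj}_S(B):=\bigcup_{z\in B}\operatorname{Proj}_S(z)$. The enlargement $S_\varepsilon:=\{d_S\le\varepsilon\}$ satisfies $d_{S_\varepsilon}=(d_S-\varepsilon)_+$.

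A vector $h$ is *Clarke tangent* to $S$ at $x\in S$ if, whenever $S\ni x_k\to x$ and $s_k\downarrow0$, there are $h_k\to h$ with $x_k+s_kh_k\in S$. These vectors form a closed convex cone, whose polar is $N(S;x)$. We set $N(S;x)=\emptyset$ for $x\notin S$. The proximal normal cone $N^P(S;x)$ consists of the vectors $v$ such that $x\in\operatorname{Proj}_S(x+\lambda v)$ for some $\lambda>0$. We put

$$
\mathcal N(S):=\{(x,v): x\in S,\ v\in N^P(S;x)\cap\mathbb B\}.
$$

The proximal and Clarke subdifferentials are denoted by $\partial^P$ and $\partial$. We use the following facts from [8, Chapters 1 and 2] and [5].

- **(N1)** The points having a nearest point in $S$ are dense in $\mathcal H$. A point $x\in S$ lies in $\operatorname{Proj}_S(z)$ if and only if $\langle z-x,y-x\rangle\le\frac12\|y-x\|^2$ for all $y\in S$.
- **(N2)** For $x\in S$, one has $N^P(S;x)\cap\mathbb B=\partial^Pd_S(x)\subset\partial d_S(x)\subset N(S;x)$. For $z\notin S$, every element of $\partial^Pd_S(z)$ equals $(z-x)/d_S(z)$ for some $x\in\operatorname{Proj}_S(z)$.
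- **(N3)** The set $\partial d_S(z)$ is the closed convex hull of the weak limits of sequences $v_n\in\partial^Pd_S(z_n)$ with $z_n\to z$. The graph of $\partial d_S$ is sequentially closed in $\mathcal H\times\mathcal H_w$.

The set $S$ is *$\rho$-prox-regular* [22] if $\langle v,y-x\rangle\le\frac1{2\rho}\|y-x\|^2$ for all $(x,v)\in\mathcal N(S)$ and $y\in S$. We call it *uniformly subsmooth* if for every $\varepsilon>0$ there is $\delta>0$ such that

$$
\langle v,y-x\rangle\le\varepsilon\|y-x\|\qquad\text{for }(x,v)\in\mathcal N(S),\ y\in S,\ \|y-x\|<\delta. \tag{3}
$$

The usual definition, stated with Clarke normals [1, 21], implies this one. The set is *ball-compact* if $S\cap r\mathbb B$ is compact for all $r$. It is *positively $\alpha$-far*, where $\alpha>0$, if all elements of $\partial d_S(z)$ have norm at least $\alpha$ for $z$ in some tube $\{0<d_S<\delta\}$.

For a bounded set $B$, the number $\beta(B)$ is the infimum of the $r>0$ such that finitely many balls of radius $r$ cover $B$. The next lemma is standard.

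**Lemma 1.**

1. If $x_n\rightharpoonup x$, then $\beta(\{x_n\})=\limsup\|x_n-x\|$.
2. Every nonempty bounded set $B$ contains a sequence such that $x_n\rightharpoonup x$ and $\|x_n-x\|\to\beta(B)$ for some $x\in\mathcal H$.
3. If $(w_n)$ is bounded and $u_n\rightharpoonup0$, then $\limsup\langle w_n,u_n\rangle\le\beta(\{w_n\})\limsup\|u_n\|$.

*Proof.* In the first assertion, the inequality $\le$ is clear. For the converse, take a subsequence realizing the upper limit. In any finite cover by balls, one ball, with center $c$, contains infinitely many of its terms, and $\|x_n-c\|^2=\|x_n-x\|^2+\|x-c\|^2+o(1)$.

For the second, let $Q_n$ be orthogonal projections of finite codimension tending pointwise to $0$. Since $\beta(B)\le\sup_{x\in B}\|Q_nx\|$, there are $x_n\in B$ with $\|Q_nx_n\|\ge\beta(B)-1/n$. Along a subsequence $x_n\rightharpoonup x$, and $\|x_n-x\|\ge\|Q_nx_n\|-\|Q_nx\|$. The first assertion gives the opposite bound.

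For the third, cover $\{w_n\}$ by finitely many balls and note that $\langle c,u_n\rangle\to0$ for each center $c$. ∎

**Definition 2.** Let $\rho\in(0,\infty]$. A nonempty closed set $S$ has property $(\mathrm E_\rho)$ if

$$
\limsup_n\,\langle v_n,x-x_n\rangle\le\frac1\rho\limsup_n\|x_n-x\|^2\quad\text{whenever }(x_n,v_n)\in\mathcal N(S),\ x_n\rightharpoonup x. \tag{$\mathrm E_\rho$}
$$

The *essential reach* $\operatorname{reach}_e(S)$ is the largest such $\rho$, and is $0$ if there is none.

The limit $x$ need not belong to $S$. When checking $(\mathrm E_\rho)$, one may pass to a subsequence realizing the left side, and then to further subsequences. Conditions of this shape are familiar for operators of monotone type, such as the class $(S)_+$ of Browder [6].

## 3 Technical assumptions

Let $D:=\{(t,s)\in I^2:s\le t\}$. All scalar functions below are nonnegative.

**$(\mathcal H^C)$** The sets $C(t)$ are nonempty and closed, and $\operatorname{Haus}(C(t),C(s))\le L_C|t-s|$ for all $s,t\in I$.

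**$(\mathcal H^C_{\rm ess})$** There is $\rho\in(0,\infty]$ such that $\operatorname{reach}_e(C(t))\ge\rho$ for a.e. $t$.

**$(\mathcal H^f)$** The maps $f_1:I\times\mathcal H\to\mathcal H$ and $f_2:D\times\mathcal H\to\mathcal H$ are measurable in the time variables. For each $r>0$ there are $\ell^1_r,\ell^2_r\in L^1(I)$ such that $f_1(t,\cdot)$ is $\ell_r^1(t)$-Lipschitz and $f_2(t,s,\cdot)$ is $\ell^2_r(t)$-Lipschitz on $r\mathbb B$. Moreover,
$$
\|f_1(t,x)\|\le a_1(t)(1+\|x\|),\qquad \|f_2(t,s,x)\|\le a_2(t,s)(1+\|x\|),
$$
with $a_1\in L^1(I)$ and $a_2\in L^1(D)$.

**$(\mathcal H^F)$** The map $F:I\times\mathcal H\rightrightarrows\mathcal H$ has nonempty closed convex values, and $t\mapsto\operatorname{gph}F(t,\cdot)$ is measurable. For a.e. $t$, this graph is closed in $\mathcal H\times\mathcal H_w$ and $F(t,x)\subset a_3(t)(1+\|x\|)\mathbb B$ for all $x$, where $a_3\in L^1(I)$.

**$(\mathcal H^F_{\rm ess})$** For each $r>0$ there is $k_r\in L^1(I)$ such that, for a.e. $t$,
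$$
\limsup\langle w_n,y_n-y\rangle\le k_r(t)\limsup\|y_n-y\|^2
$$
whenever $y_n\in C(t)\cap r\mathbb B$, $y_n\rightharpoonup y$ and $w_n\in F(t,y_n)$.

We set $a(t):=a_1(t)+a_3(t)+\int_0^ta_2(t,s)\,ds$. Under $(\mathcal H^F)$, the map $t\mapsto F(t,y(t))$ has a measurable selection for every measurable $y$ [21, Lemma 3.1].

**Remark 1.** Each alternative of [16] implies $(\mathcal H^F_{\rm ess})$. If $C(t)$ is ball-compact, then $y_n\to y$ in norm and one can take $k_r=0$. If (2) holds, apply the first and third assertions of Lemma 1.

## 4 Preliminary lemmas

We begin with the calculus of the essential reach.

**Lemma 3.** If $S$ has property $(\mathrm E_\rho)$, then the same inequality holds for $x_n\in S$ and $v_n\in\partial d_S(x_n)$.

*Proof.* By (N2) and (N3), there are $(x_n',v_n')\in\mathcal N(S)$ with $\|x_n'-x_n\|\le1/n$ and $\langle v_n',x-x_n\rangle\ge\langle v_n,x-x_n\rangle-1/n$. Apply $(\mathrm E_\rho)$ to these pairs. ∎

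**Proposition 4.** Let $S,S^1,S^2$ be nonempty closed sets, and suppose that $S^j$ has property $(\mathrm E_{\rho_j})$ for $j=1,2$.

1. If $S$ is $\rho$-prox-regular, then $\operatorname{reach}_e(S)\ge\rho$.
2. If $S$ is ball-compact, or if its unit proximal normals lie in a compact set, then $\operatorname{reach}_e(S)=\infty$.
3. $\operatorname{reach}_e(S^1\cup S^2)\ge\min\{\rho_1,\rho_2\}$.
4. $\operatorname{reach}_e(S+K)\ge\operatorname{reach}_e(S)$ for every nonempty compact set $K$.
5. If $S=S^1\cap S^2$ and $d_S\le\kappa(d_{S^1}+d_{S^2})$ near $S$, then $1/\operatorname{reach}_e(S)\le\kappa(1/\rho_1+1/\rho_2)$.

*Proof.* (1) Let $r=\limsup\|x_n-x\|$. Letting $k\to\infty$ in $\langle v_n,x_k-x_n\rangle\le\frac1{2\rho}\|x_k-x_n\|^2$ gives
$$
\langle v_n,x-x_n\rangle\le\tfrac1{2\rho}\big(r^2+\|x_n-x\|^2\big).
$$

(2) In both cases $\langle v_n,x-x_n\rangle\to0$.

(3) Along a subsequence, all $x_n$ lie in the same $S^j$, and then $(x_n,v_n)\in\mathcal N(S^j)$.

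(4) Write $x_n=s_n+k_n$ with $s_n\in S$, $k_n\in K$ and, along a subsequence, $k_n\to k$. Then $(s_n,v_n)\in\mathcal N(S)$ and $s_n\rightharpoonup x-k$.

(5) If $(x,v)\in\mathcal N(S)$, then $v$ is a proximal subgradient at $x$ of $d_S$, hence of $\kappa(d_{S^1}+d_{S^2})$. Clarke's sum rule gives $v\in\kappa\,\partial d_{S^1}(x)+\kappa\,\partial d_{S^2}(x)$, and Lemma 3 applies. ∎

**Remark 2.** Let $\dim\mathcal H=\infty$, let $A\ge0$ be bounded and self-adjoint, and let $S=\{(x,y)\in\mathcal H\times\mathbb R:y\le\frac12\langle Ax,x\rangle\}$. The best prox-regularity constant of $S$ is $1/\max\sigma(A)$, whereas
$$
\operatorname{reach}_e(S)=1/\max\sigma_{\rm ess}(A).
$$
Indeed, take boundary points $z_n=(x_n,y_n)\rightharpoonup z=(x,y)$ and normals $v_n=\lambda_n(-Ax_n,1)$, where $0\le\lambda_n\le(1+\|Ax_n\|^2)^{-1/2}$. Then
$$
\langle v_n,z-z_n\rangle=\lambda_n\langle A(x_n-x),x_n-x\rangle+o(1).
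$$
This gives the inequality $\ge$. Small multiples of a Weyl sequence give $\le$.

The next lemma differentiates the projection estimate.

**Lemma 5.** Let $S$ satisfy $(\mathrm P_\rho)$ with $\rho<\infty$. Suppose that $z_n\rightharpoonup z$, $x_n\in\operatorname{Proj}_S(z_n)$ and $d_S(z_n)\to d\in(0,\rho)$. Put $v_n=(z_n-x_n)/d_S(z_n)$. Then
$$
\limsup\langle v_n,z-z_n\rangle\le\frac1{\rho-d}\limsup\|z_n-z\|^2 .
$$

*Proof.* Pass to a subsequence realizing the left side, along which $x_n\rightharpoonup x$, $v_n\rightharpoonup v$ and
$$
\|x_n-x\|^2\to c_0,\qquad\langle v_n-v,x_n-x\rangle\to c_1,\qquad\|v_n-v\|^2\to c_2 .
$$
For $0<t<d$ and large $n$, we have $x_n\in\operatorname{Proj}_S(x_n+tv_n)$. Lemma 1 and $(\mathrm P_\rho)$, with $\delta\downarrow t$, give
$$
(1-t/\rho)^2c_0\le c_0+2tc_1+t^2c_2 .
$$
Comparing the first-order terms as $t\downarrow0$, we obtain $c_0+\rho c_1\ge0$.

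Now $\langle v_n,z-z_n\rangle\to-(c_1+dc_2)$ and $\|z_n-z\|^2\to c_0+2dc_1+d^2c_2$. The claim follows from the identity
$$
c_0+2dc_1+d^2c_2+(\rho-d)(c_1+dc_2)=\Big(1-\frac d\rho\Big)(c_0+\rho c_1)+\frac d\rho\big(c_0+2\rho c_1+\rho^2c_2\big),
$$
in which the last bracket is a limit of squared norms. ∎

A catching-up scheme produces normals to $C$ at the nodes of a partition, while $(\mathcal H^C_{\rm ess})$ concerns one time at once. The following lemma bridges this gap. Measurability of normal cones was used for a similar purpose in [9], and averaging over shifted partitions is a classical device [11].

**Lemma 6.** Assume $(\mathcal H^C)$ and let $R>\max_t d_{C(t)}(0)$. There are partitions of $I$, with mesh tending to $0$, such that the following holds for a.e. $t$. Let $\pi_n(t)$ be the first node $\ge t$ of the $n$-th partition. If $(y_n,v_n)\in\mathcal N(C(\pi_n(t)))$, $\|y_n\|<R$ and $y_n\rightharpoonup y$, then there are $(y_n',v_n')\in\mathcal N(C(t))$ such that $y_n'\rightharpoonup y$, $v_n'-v_n\rightharpoonup0$ and
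$$
\|y_n'-y\|^2-\|y_n-y\|^2\to0,\qquad\langle v_n',y-y_n'\rangle-\langle v_n,y-y_n\rangle\to0 .
$$

*Proof.* *Step 1: The map $t\mapsto\mathcal N(C(t))$ is lower semicontinuous.* Let $(y,v)\in\mathcal N(C(t))$ and $t_k\to t$. Choose $\lambda>0$ with $y\in\operatorname{Proj}_{C(t)}(y+2\lambda v)$, and put $z=y+\lambda v$. By (N1),
$$
\|z-u\|^2\ge\|z-y\|^2+\tfrac12\|u-y\|^2\qquad\text{for all }u\in C(t).
$$
Take $z_k\to z$ having nearest points $y_k$ in $C(t_k)$. Then $d_{C(t)}(y_k)\to0$ and $\|z-y_k\|\to\|z-y\|$, so the last inequality forces $y_k\to y$. The vectors $v_k=(z_k-y_k)/\max\{\lambda,\|z_k-y_k\|\}$ tend to $v$, and $(y_k,v_k)\in\mathcal N(C(t_k))$.

*Step 2: A compactification.* Fix a metric on the compact metrizable space $X=(R\mathbb B)_w\times\mathbb B_w\times[0,R^2]\times[-R,R]$. Define
$$
J(y,v)=(y,v,\|y\|^2,\langle v,y\rangle),\qquad\Gamma(t)=\{J(y,v):(y,v)\in\mathcal N(C(t)),\ \|y\|<R\}\neq\emptyset,
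$$
and let $\phi(t)=\operatorname{dist}(\cdot,\Gamma(t))\in\mathcal C(X)$. By Step 1, $t\mapsto\phi(t)(\xi)$ is upper semicontinuous for each $\xi\in X$. The space $\mathcal C(X)$ is separable, and its norm is determined by countably many evaluations. Hence $\phi$ is bounded and strongly measurable. Extend it by $\phi(t)=\phi(T)$ for $t>T$.

*Step 3: Choice of the partitions.* For $0<s\le h$, take as nodes $0$, $T$ and the points of $s+h\mathbb Z$ in $I$. Let $\pi^{s,h}(t)$ be the first node $\ge t$. By Fubini's theorem and the continuity of translations in $L^1$,
$$
\frac1h\int_0^h\!\!\int_0^T\|\phi(\pi^{s,h}(t))-\phi(t)\|\,dt\,ds=\frac1h\int_0^h\!\!\int_0^T\|\phi(t+u)-\phi(t)\|\,dt\,du\longrightarrow0
$$
as $h\to0$. We can therefore choose $h_n\to0$ and $s_n$ so that $\phi(\pi_n(t))\to\phi(t)$ for a.e. $t$.

For such a $t$, we have $\operatorname{dist}(J(y_n,v_n),\Gamma(t))\to0$. Choose $J(y_n',v_n')\in\Gamma(t)$ whose distance to $J(y_n,v_n)$ tends to $0$. For fixed $p\in\mathcal H$, each of $\langle y_n,p\rangle$, $\langle v_n,p\rangle$, $\|y_n-y\|^2$ and $\langle v_n,y-y_n\rangle$ is the value at $J(y_n,v_n)$ of a uniformly continuous function on $X$. The four assertions follow. ∎

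## 5 Characterization of the projection estimate

Assertion (b) below is a counterpart of Vial's weak convexity [24], in which one end of the chord is replaced by a weak limit. For a sphere of radius $\rho$ and an orthogonal sequence on it, (4) is an equality.

**Theorem 7.** Let $S\subset\mathcal H$ be nonempty and closed, and let $\rho\in(0,\infty]$. The following are equivalent.

- **(a)** $S$ satisfies $(\mathrm P_\rho)$.
- **(b)** If $x_n\in S$, $x_n\rightharpoonup x$, $\|x_n-x\|\to r$, $\sigma\in[0,1]$ and $(1-\sigma^2)r^2<\rho^2$, then
$$
\limsup_n d_S\big(x+\sigma(x_n-x)\big)\le\rho-\sqrt{\rho^2-(1-\sigma^2)r^2}, \tag{4}
$$
where the right side is read as $0$ when $\rho=\infty$.
- **(c)** $\operatorname{reach}_e(S_\varepsilon)\ge\rho-\varepsilon$ for all $\varepsilon\in(0,\rho)$.
- **(d)** $S$ is the Hausdorff limit of closed sets $S^k$ with $\liminf_k\operatorname{reach}_e(S^k)\ge\rho$.

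These conditions are implied by

- **(e)** $\operatorname{reach}_e(S)\ge\rho$,

and they are equivalent to (e) when $S$ is uniformly subsmooth.

*Proof.* The implication (c) ⇒ (d) is obvious. In the other implications we may assume $\rho<\infty$, since the case $\rho=\infty$ then follows by letting $\rho\to\infty$.

We record a consequence of (b). With $\sigma=1-s$ and $s>0$ small, it provides points $y_n\in S$ such that
$$
y_n-x_n=s(x-x_n)+e_n,\qquad\limsup_n\|e_n\|\le sr^2/\rho+O(s^2). \tag{5}
$$

*Step 1: Each of (e) and (b) implies (a).* Let $B\subset\{d_S<\delta\}$ be bounded, with $r:=\beta(\operatorname{Proj}_S(B))>0$. By Lemma 1, there are $z_n\in B$ and $x_n\in\operatorname{Proj}_S(z_n)$ with $x_n\rightharpoonup x$ and $\|x_n-x\|\to r$. We claim that
$$
\limsup\langle z_n-x_n,x-x_n\rangle\le\delta r^2/\rho. \tag{6}
$$
Under (e), apply $(\mathrm E_\rho)$ to $v_n=(z_n-x_n)/\delta$. Under (b), insert (5) into $\langle z_n-x_n,y_n-x_n\rangle\le\frac12\|y_n-x_n\|^2$, let $n\to\infty$, divide by $s$, and let $s\downarrow0$. Since
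$$
\|x_n-x\|^2=\langle z_n-x_n,x-x_n\rangle+\langle z_n-x,x_n-x\rangle,
$$
(6) and Lemma 1 yield $r^2\le\delta r^2/\rho+\beta(B)r$. This is $(\mathrm P_\rho)$.

*Step 2: (a) implies (b).* Fix an admissible $\sigma_0$ and pass to a subsequence realizing the upper limit in (4) at $\sigma_0$. The functions $\varphi_n(\sigma)=d_S(x+\sigma(x_n-x))$ are equi-Lipschitz and vanish at $1$. We may thus assume that they converge uniformly on $[0,1]$ to a Lipschitz function $\varphi$.

Let $\sigma\in(0,1)$ be a point of differentiability with $0<\varphi(\sigma)<\rho$. By (N1), choose $z_n$ within $1/n$ of $x+\sigma(x_n-x)$ having a nearest point $p_n\in S$. Then $z_n\rightharpoonup x$ and $\|z_n-x\|\to\sigma r$. For $0<h<1$,
$$
\varphi_n((1-h)\sigma)\le\|z_n-p_n+h(x-z_n)\|+1/n .
$$
Expanding the square and applying Lemma 5, we get
$$
\varphi((1-h)\sigma)^2\le\varphi(\sigma)^2+2h\varphi(\sigma)\frac{\sigma^2r^2}{\rho-\varphi(\sigma)}+h^2\sigma^2r^2 .
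$$
Hence $-(\rho-\varphi(\sigma))\varphi'(\sigma)\le\sigma r^2$. On the sets $\{\varphi=0\}$ and $\{\varphi\ge\rho\}$, the derivative of $(\rho-\varphi)_+^2$ vanishes a.e. The function $\sigma\mapsto(\rho-\varphi(\sigma))_+^2-\sigma^2r^2$ is therefore nonincreasing. Comparing its values at $\sigma_0$ and $1$ gives (4).

*Step 3: (a) implies (c).* Let $v$ be a unit proximal normal to $S_\varepsilon$ at $z$. For small $t>0$ we have $d_S(z+tv)=\varepsilon+t$, so $d_S(z)=\varepsilon$. Take $y_k\in S$ with $\|z-y_k\|\to\varepsilon$. From
$$
(\varepsilon+t)^2\le\|z-y_k\|^2+2t\langle v,z-y_k\rangle+t^2
$$
we get $\liminf\langle v,z-y_k\rangle\ge\varepsilon$, hence $z-y_k\to\varepsilon v$. Thus $z-\varepsilon v\in\operatorname{Proj}_S(z)$. Lemma 5, with $d=\varepsilon$, now gives the inequality $(\mathrm E_{\rho-\varepsilon})$ for unit normals to $S_\varepsilon$, and therefore for all normals of norm at most $1$.

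*Step 4: (d) implies (b).* Pass to a subsequence realizing the upper limit in (4). Fix $\rho'<\rho$ with $(1-\sigma^2)r^2<\rho'^2$. By Steps 1 and 2, $S^k$ satisfies (b) with $\rho'$ for large $k$.

Choose $h_k\to0$ with $h_k>\operatorname{Haus}(S^k,S)$, and $x_n^k\in S^k$ with $\|x_n^k-x_n\|\le h_k$. For fixed $k$, along a subsequence in $n$, we have $x^k_n\rightharpoonup x^k$ and $\|x_n^k-x^k\|\to r_k$, where $\|x^k-x\|\le h_k$ and $|r_k-r|\le2h_k$. For large $k$, the left side of (4) is thus at most
$$
2h_k+\rho'-\sqrt{\rho'^2-(1-\sigma^2)r_k^2}.
$$
Let $k\to\infty$ and then $\rho'\to\rho$.

*Step 5: (b) implies (e) for uniformly subsmooth sets.* Let $(x_n,v_n)\in\mathcal N(S)$ with $x_n\rightharpoonup x$ and $\|x_n-x\|\to r$, and fix $\varepsilon>0$. For small $s$ and large $n$, inequality (3) applies to the points $y_n$ of (5). Let $n\to\infty$, divide by $s$, and let $s\downarrow0$. This gives
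$$
\limsup\langle v_n,x-x_n\rangle\le r^2/\rho+\varepsilon(r+r^2/\rho).
$$
Since $\varepsilon$ is arbitrary, (e) follows. ∎

## 6 Existence results

Let $m\in L^1(I)$ be nonnegative. We call $x\in\operatorname{AC}(I;\mathcal H)$ an *$m$-solution* if $x(t)\in C(t)$ for all $t$ and
$$
\dot x(t)=-m(t)v(t)+f_1(t,x(t))+\int_0^tf_2(t,s,x(s))\,ds+w(t)\quad\text{a.e.},
$$
with measurable $v(t)\in\partial d_{C(t)}(x(t))$ and $w(t)\in F(t,x(t))$. By (N2), an $m$-solution satisfies the inclusion in (1). For $R>0$, put
$$
\upsilon(t):=\frac{m(t)}\rho+k_R(t)+\ell^1_R(t)+t\,\ell_R^2(t).
$$

**Theorem 8.** Assume $(\mathcal H^C)$, $(\mathcal H^C_{\rm ess})$, $(\mathcal H^f)$, $(\mathcal H^F)$ and $(\mathcal H^F_{\rm ess})$.

**(a)** For every $x_0\in C(0)$, problem (1) has a solution. More precisely, it has an $m$-solution with $\|x\|_\infty\le R$, where
$$
R=(2+\|x_0\|)\exp\int_0^T(L_C+1+2a(t))\,dt,\qquad m(t)=L_C+1+Ra(t).
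$$

**(b)** Let $m$ and $R$ be arbitrary, let $\Sigma$ be a family of $m$-solutions with values in $R\mathbb B$, and let $\Sigma(t)=\{x(t):x\in\Sigma\}$. Then
$$
\beta(\Sigma(t))\le\beta(\Sigma(0))\exp\int_0^t\upsilon(s)\,ds\qquad\text{for all }t\in I.
$$
Moreover, the $m$-solutions with a given initial value form a compact subset of $\mathcal C(I;\mathcal H)$.

Both parts rest on the following proposition, in which the hypotheses of the theorem are in force and $m$, $R$ are arbitrary.

**Proposition 9.** Let $x_n\in\operatorname{AC}(I;\mathcal H)$ satisfy
$$
\dot x_n(t)=-m(t)v_n(t)+f_1(t,y_n(t))+\int_0^tf_2(t,s,y_n(s))\,ds+w_n(t)+e_n(t)\quad\text{a.e.}, \tag{7}
$$
with measurable $y_n(t)\in C(t)\cap R\mathbb B$, $v_n(t)\in\mathbb B$, $w_n(t)\in F(t,y_n(t))$, and with $\|y_n-x_n\|_\infty+\|e_n\|_\infty\to0$. Suppose that $x_n(t)\rightharpoonup x(t)$ for all $t$, and put $\Delta(t)=\limsup\|x_n(t)-x(t)\|$. Assume that, for a.e. $t$,

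- **(i)** $\limsup\langle v_n(t),x(t)-x_n(t)\rangle\le\Delta(t)^2/\rho$;
- **(ii)** if $\Delta(t)=0$, then all weak cluster points of $(v_n(t))$ lie in $\partial d_{C(t)}(x(t))$.

Then $\Delta(t)\le\Delta(0)\exp\int_0^t\upsilon$ on $I$. If $\Delta(0)=0$, then $x_n\to x$ uniformly and $x$ is an $m$-solution.

*Proof.* For large $n$, we have $\|\dot x_n\|\le m+(1+R)a+1\in L^1(I)$. Hence $x$ is absolutely continuous, $\|x\|_\infty\le R$, and $\Delta$ is continuous.

For a.e. $t$, the products of $x_n(t)-x(t)$ with the fixed vectors $\dot x(t)$, $f_1(t,x(t))$ and $\int_0^tf_2(t,s,x(s))\,ds$ tend to $0$. Using (i), $(\mathcal H^F_{\rm ess})$, $(\mathcal H^f)$ and Fatou's lemma, we obtain
$$
\limsup_n\langle\dot x_n(t)-\dot x(t),x_n(t)-x(t)\rangle\le\Big(\frac{m(t)}\rho+k_R(t)+\ell_R^1(t)\Big)\Delta(t)^2+\ell^2_R(t)\Delta(t)\int_0^t\Delta(s)\,ds .
$$
The right side is at most $\upsilon(t)\bar\Delta(t)^2$, where $\bar\Delta(t)=\max_{[0,t]}\Delta$. Integrate the derivative of $\|x_n-x\|^2$, which has an integrable majorant, and apply Fatou's lemma again. This gives
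$$
\bar\Delta(t)^2\le\Delta(0)^2+2\int_0^t\upsilon(s)\bar\Delta(s)^2\,ds ,
$$
and Grönwall's inequality proves the estimate.

If $\Delta(0)=0$, then $x_n\to x$ pointwise, and uniformly by equicontinuity. Consequently $x(t)\in C(t)$ for all $t$, and the two terms of (7) containing $f_1$ and $f_2$ converge in $L^1$.

The pairs $(v_n,w_n/(1+a))$ are bounded in $L^2$. By Mazur's lemma, there are convex combinations of $\{(v_j,w_j):j\ge n\}$ that converge a.e., as $n\to\infty$, to a pair $(v,w)$. For a.e. $t$ and every $p\in\mathcal H$, (ii) gives
$$
\langle v(t),p\rangle\le\limsup\langle v_n(t),p\rangle\le\max\{\langle\zeta,p\rangle:\zeta\in\partial d_{C(t)}(x(t))\}.
$$
Hence $v(t)\in\partial d_{C(t)}(x(t))$. In the same way, the closedness of $\operatorname{gph}F(t,\cdot)$ gives $w(t)\in F(t,x(t))$. Take the same convex combinations in the integrated form of (7). By dominated convergence, $x$ is an $m$-solution. ∎

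*Proof of Theorem 8.* We use the fact that a bounded equicontinuous sequence in $\mathcal C(I;\mathcal H)$ has a subsequence converging weakly at every $t$.

*Step 1: The scheme.* Take $R$ and $m$ as in (a). Let $0=t_0<\dots<t_N=T$ have mesh $h\le1/(L_C+1)$, and put $I_i=(t_i,t_{i+1}]$ and $x^0=y(0)=x_0$. Given $x^i\in C(t_i)$, choose measurable functions on $I_i$ with
$$
y(t)\in C(t)\cap\big(x^i+(L_C+1)h\mathbb B\big),\qquad w(t)\in F(t,y(t)).
$$
The first choice is possible because this multifunction has nonempty values and closed graph [7, Chapter III]. Put
$$
g(t)=f_1(t,y(t))+\int_0^tf_2(t,s,y(s))\,ds+w(t).
$$
By (N1), there is $e^i\in h\mathbb B$ such that $z^i:=x^i+\int_{I_i}(g(t)+e^i)\,dt$ has a nearest point $x^{i+1}$ in $C(t_{i+1})$.

*Step 2: A priori bounds.* Let $R_i=2+\max_{j\le i}\|x^j\|$. Then $\|g\|\le R_ia$ on $I_i$, and
$$
\|z^i-x^{i+1}\|=d_{C(t_{i+1})}(z^i)\le\int_{I_i}(L_C+1+R_ia(t))\,dt. \tag{8}
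$$
Hence $\|x^{i+1}-x^i\|\le R_i\int_{I_i}(L_C+1+2a)$, and by induction $R_i\le R$ for all $i$. By (8), the vector $v^i=(z^i-x^{i+1})/\int_{I_i}m$ satisfies $(x^{i+1},v^i)\in\mathcal N(C(t_{i+1}))$.

Set $v=v^i$ and $e=e^i$ on $I_i$. The curve $t\mapsto x_0+\int_0^t(g-mv+e)$ then takes the value $x^i$ at each node $t_i$.

*Step 3: Passage to the limit.* Since $R>\|x_0\|+L_CT$, we can use the partitions of Lemma 6. The scheme yields bounded equicontinuous curves $x_n$ satisfying (7), with $\|y_n-x_n\|_\infty+\|e_n\|_\infty\to0$ and, for $t>0$,
$$
\big(x_n(\pi_n(t)),v_n(t)\big)\in\mathcal N(C(\pi_n(t))),\qquad\|x_n(\pi_n(t))\|<R .
$$
Pass to a subsequence with $x_n(t)\rightharpoonup x(t)$ for all $t$. The proof of Lemma 6 applies equally to this subsequence of partitions.

Since $x_n(\pi_n(t))-x_n(t)\to0$, for a.e. $t$ the lemma provides pairs $(y_n',v_n')\in\mathcal N(C(t))$ with $y_n'\rightharpoonup x(t)$ and $\limsup\|y_n'-x(t)\|=\Delta(t)$. Applying $(\mathrm E_\rho)$ to them gives (i). If $\Delta(t)=0$, then $y_n'\to x(t)$, and (N2), (N3) and $v_n'-v_n(t)\rightharpoonup0$ give (ii). As $\Delta(0)=0$, Proposition 9 proves (a).

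*Step 4: Proof of (b).* Fix $t$. By Lemma 1, we can choose $x_n\in\Sigma$ such that $x_n(s)\rightharpoonup x(s)$ for all $s$ and $\|x_n(t)-x(t)\|\to\beta(\Sigma(t))$. Proposition 9 applies with $y_n=x_n$ and $e_n=0$: condition (i) follows from Lemma 3, and (ii) from (N3). Since $\Delta(0)\le\beta(\Sigma(0))$, the estimate follows.

The $m$-solutions with a given initial value are uniformly bounded by Grönwall's inequality. The last assertion of Proposition 9 then shows that they form a compact set. ∎

We can now give the positive part of the answer to the question of the introduction.

**Corollary 10.** Assume $(\mathcal H^C)$, $(\mathcal H^f)$, $(\mathcal H^F)$ and (2), and suppose that every $C(t)$ satisfies $(\mathrm P_\rho)$.

1. If each $C(t)$ is uniformly subsmooth, then (1) has a solution for every $x_0\in C(0)$. No uniformity in $t$ is required.
2. In any case, for each $\varepsilon\in(0,\rho)$, the problem with $C(t)_\varepsilon$ in place of $C(t)$ has a solution for every $x_0\in C(0)_\varepsilon$.

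*Proof.* Combine Theorem 7, Remark 1 and Theorem 8. The enlargements satisfy $(\mathcal H^C)$ because $d_{S_\varepsilon}=(d_S-\varepsilon)_+$. ∎

## 7 A nonexistence result

The following example shows that subsmoothness cannot be dropped from Corollary 10. It cannot even be replaced by the validity of (3) for a single, arbitrarily small $\varepsilon$.

**Theorem 11.** Let $\varepsilon\in(0,1)$. There are a weakly compact subset $S$ of a separable Hilbert space, a point $z_0\in S$ and a unit vector $e$ such that:

- **(a)** $\beta(\operatorname{Proj}_S(B))\le\beta(B)$ for every bounded set $B$;
- **(b)** $\langle v,z'-z\rangle\le\varepsilon\|z'-z\|$ for all $(z,v)\in\mathcal N(S)$ and $z'\in S$;
- **(c)** the problem $\dot z\in-N(S;z)+e$, $z(0)=z_0$, has no absolutely continuous solution on any interval $[0,T]$ with $T>0$.

Replacing $z(t)$ by $z(t)-te$, we see that (c) also concerns the unperturbed sweeping process for $C(t)=S-te$.

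The construction winds each coordinate axis of $\ell^2$ into a thin helix, in the manner of Nash's spirals [20]. The radii are summable, so $\beta$ does not detect the helices, but their dilation pushes the coordinates outward. The contradiction comes from the amplification of small offsets in infinitely many coordinates, as in the counterexamples to Peano's theorem of Yorke [25] and Godunov [15].

*Proof.* *Step 0: The set.* We work in the real Hilbert space $\mathbb R\times\ell^2\times\ell^2(\mathbb C)$. For $n\ge1$, put
$$
\eta=\varepsilon/7,\qquad p=3(1+\eta^{-2}),\qquad b_n=8^{-n},\qquad\chi_n(\tau)=\min\{1,(2^n\tau-1)_+\}.
$$
For $\tau\in[0,1]$ and $x\in\ell^2$, define
$$
r_n(\tau)=2^{-n}\exp\Big(-p\int_\tau^1\chi_n(s)\frac{ds}s\Big),\qquad\theta_n=\frac{x_n+b_n}{r_n(\tau)},\qquad\Phi_n(\tau,x)=\eta\,r_n(\tau)\,\mathrm e^{i\theta_n}.
$$
Let $G_n(\tau,x)=3\chi_n(\tau)(x_n+b_n)/\tau$, with $G_n=0$ at $\tau=0$. Each $\Phi_n$ is a $C^1$ function of $(\tau,x_n)$, and
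$$
|\Phi_n|\le2^{-n},\qquad\partial_{x_n}\Phi_n=i\eta\,\mathrm e^{i\theta_n},\qquad\partial_\tau\Phi_n=\eta\,\mathrm e^{i\theta_n}\Big(r_n'-\frac{ip}3G_n\Big). \tag{9}
$$
If $\chi_n(\tau)\ne0$, then $2^{-n}<\tau$ and $\chi_n=1$ on $[2\tau,\infty)$, so $r_n(\tau)\le2^{-n}(2\tau)^p$. It follows that
$$
0\le r_n'(\tau)\le p\,2^{p-n}\tau,\qquad\|(\chi_n(\tau)b_n)_n\|\le2\tau^3. \tag{10}
$$
Write $\Phi=(\Phi_n)_n$, $G=(G_n)_n$ and $K=\eta p(2^p+3)\ge1$. For $\|x\|\le\tau^2\le1$ we then have
$$
\|G(\tau,x)\|\le9\tau,\qquad\|\partial_\tau\Phi(\tau,x)\|\le K\tau. \tag{11}
$$
Set $\tau_0=\eta/K$ and
$$
M=\{(\tau,x):0\le\tau\le\tau_0,\ \|x\|\le\tau^2\},\qquad\Psi(\tau,x)=(\tau,x,\Phi(\tau,x)).
$$
We take $S=\Psi(M)$, $z_0=\Psi(0,0)$ and $e=(1,0,0)$.

The set $M$ is weakly compact. Since $|\Phi_n|\le2^{-n}$, the map $\Phi$ is continuous on $M$ from the weak to the norm topology. Hence $S$ is weakly compact. Two points of $M$ can be joined in $M$ by first increasing $\tau$ and then changing $x$. By (9) and (11), $\Phi$ is therefore $2\eta$-Lipschitz on $M$.

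*Step 1: Proof of (a).* Let $z_k=\Psi(\tau_k,x^k)\rightharpoonup z=\Psi(\tau,x)$ and $\sigma\in[0,1]$. The points
$$
q_k=\big(\max\{\tau,\tau_k\},\ x+\sigma(x^k-x)\big)
$$
lie in $M$ and converge weakly to $(\tau,x)$. Both $\Phi(q_k)$ and $\Phi(\tau_k,x^k)$ converge in norm to $\Phi(\tau,x)$, so $\Psi(q_k)-z-\sigma(z_k-z)\to0$. This is Theorem 7(b) with $\rho=\infty$, which gives (a).

*Step 2: Proof of (b).* Write $z=\Psi(q)$ and $z'=\Psi(q')$, and let $l=\|q'-q\|\le\|z'-z\|$. For $\lambda\in(0,1)$, the point $(\tau_\lambda,x_\lambda)=q+\lambda(q'-q)$ satisfies
$$
\|x_\lambda\|\le(1-\lambda)\tau^2+\lambda\tau'^2=\tau_\lambda^2+\lambda(1-\lambda)(\tau'-\tau)^2\le\tau_\lambda^2+\lambda\eta l .
$$
It is thus within $\lambda\eta l$ of a point $q_\lambda\in M$, and $\|q_\lambda-q\|\le2\lambda l$. Hence
$$
\|\Psi(q_\lambda)-z-\lambda(z'-z)\|\le\lambda\eta l+\|\Phi(q_\lambda)-\Phi(q)\|+\lambda\|\Phi(q')-\Phi(q)\|\le7\eta\lambda l .
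$$
Since $v$ is a proximal normal, $\langle v,\Psi(q_\lambda)-z\rangle\le O(\lambda^2)$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives (b).

*Step 3: Tangent vectors.* Let $(\tau,x)\in M$ with $\tau<\tau_0$. We claim that
$$
\xi_*=(1,0,\partial_\tau\Phi(\tau,x))\qquad\text{and}\qquad\xi_h=\big(0,h,(i\eta\,\mathrm e^{i\theta_n}h_n)_n\big)
$$
are Clarke tangent to $S$ at $\Psi(\tau,x)$. For $\xi_h$ we assume that either $\|x\|<\tau^2$, or $\|x\|=\tau^2>0$ and $\langle x,h\rangle\le0$.

Let $M\ni(\tau_k,x^k)\to(\tau,x)$ and $s_k\downarrow0$. Then $(\tau_k+s_k,x^k)\in M$ for large $k$, and the corresponding difference quotients of $\Phi$ converge coordinatewise to $\partial_\tau\Phi(\tau,x)$. If $\tau>0$, their $n$-th coordinates are bounded by a constant times $2^{-n}+|x^k_n|$. Since $x^k\to x$ in $\ell^2$, the quotients converge in norm. If $\tau=0$, their norms are at most $K(\tau_k+s_k)\to0$. This proves the claim for $\xi_*$.

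If $\|x\|<\tau^2$ or $\langle x,h\rangle<0$, then $(\tau_k,x^k+s_kh)\in M$ for large $k$. The $n$-th coordinates of the difference quotients of $\Phi$ are bounded by $\eta|h_n|$, so dominated convergence shows that $\xi_h$ is tangent. The remaining case follows because the tangent cone is closed.

*Step 4: The equation of motion.* Suppose that a solution exists. It lies in $S$ at all times, so $z(t)=\Psi(\tau(t),x(t))$ with $\tau$ and $x$ absolutely continuous. After decreasing $T$, we may assume that
$$
\tau(t)<\min\{\tau_0,1/18\},\qquad K(K+20)\tau(t)^2\le1 .
$$
For a.e. $t$, we have $\langle\dot z-e,\xi\rangle\ge0$ for every tangent vector $\xi$. By (9) and the identity $\eta^2p/3=1+\eta^2$,
$$
\langle\dot z-e,\xi_h\rangle=(1+\eta^2)\langle\dot x-\dot\tau G,h\rangle .
$$
Therefore, a.e. on $\{\tau>0\}$,
$$
\dot x=\dot\tau G-\lambda x,\qquad\lambda\ge0,\qquad\lambda=0\ \text{ where }\|x\|<\tau^2. \tag{12}
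$$
Almost everywhere on $\{\|x\|=\tau^2>0\}$ we have $\langle x,\dot x\rangle=2\tau^3\dot\tau$, so (11) and (12) give $\|\lambda x\|\le11\tau|\dot\tau|$. On $\{\tau=0\}$ we have $x=0$, hence $\dot x=0$ a.e. In all cases,
$$
\|\dot x\|\le20\tau|\dot\tau|,\qquad\Big\|\frac d{dt}\Phi(\tau,x)\Big\|\le(K+20)\tau|\dot\tau| .
$$
Testing with $\xi_*$ now gives $1\le\dot\tau+K(K+20)\tau^2|\dot\tau|\le\dot\tau+|\dot\tau|$, so $\dot\tau\ge1/2$.

We may thus take $\tau\in[0,\tau_*]$, with $\tau_*=\tau(T)$, as the independent variable. Then $x$ is a Lipschitz function of $\tau$, and
$$
x'=G(\tau,x)-\mu x,\qquad x(0)=0,\qquad\mu\ge0,\qquad\mu=0\ \text{ where }\|x\|<\tau^2. \tag{13}
$$

*Step 5: Problem (13) has no solution with $\|x\|\le\tau^2$.* We have $|x_n|'\le3\chi_n(|x_n|+b_n)/\tau$. Grönwall's inequality gives $|x_n(\tau)|+b_n\le b_n\max\{1,2^n\tau\}^3$. Hence
$$
x_n(\tau)=0\ \text{ for }\tau\le2^{-n},\qquad|x_n(\tau)|\le\tau^3\ \text{ for all }\tau. \tag{14}
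$$
At a given $\tau$, the number $(1-\chi_n)x_n$ can be nonzero only if $2^{-n}<\tau<2^{1-n}$, which holds for at most one $n$. Together with (10) and (14), this yields $\|G-3x/\tau\|\le9\tau^2$. Consequently $u=x/\tau^2\in\mathbb B$ satisfies
$$
u'=\Big(\frac1\tau-\mu\Big)u+E,\qquad\|E\|\le9 .
$$
Where $1/2<\|u\|<1$, we have $\mu=0$ and $\|u\|'\ge\frac1{2\tau}-9>0$. So once $\|u\|$ equals $1$, it remains equal to $1$. Only two cases are possible.

*(i) $\|u\|=1$ on $(0,\tau_*]$.* Then $u'\perp u$, so $u'$ is the component of $E$ orthogonal to $u$, and $\|u'\|\le9$. Hence $u(\tau)$ converges in norm to a unit vector as $\tau\downarrow0$. But $|u_n(\tau)|\le\tau$ by (14), so all coordinates of this vector vanish, a contradiction.

*(ii) $\|u\|<1$ on some interval $(0,\tau_1]$.* Then $\mu=0$ there. For all $n$ with $2^{1-n}\le\tau_1$, (13) gives
$$
x_n(\tau_1)+b_n=b_n\exp\Big(3\int_0^{\tau_1}\chi_n(s)\frac{ds}s\Big)\ge b_n(2^{n-1}\tau_1)^3=\frac{\tau_1^3}8 .
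$$
This contradicts $x(\tau_1)\in\ell^2$, and (c) is proved. ∎

**Remark 3.** By Theorems 7 and 8, the set $S$ has essential reach $0$, although all its enlargements have infinite essential reach.

For $\varepsilon<1/2$, it is also positively $\alpha$-far with $\alpha=1-2\varepsilon$. Indeed, let $z\notin S$, and let $v_j=(z_j-p_j)/d_S(z_j)$, $j=1,2$, be proximal subgradients of $d_S$ as in (N2). Assertion (b) gives $\langle v_1-v_2,p_2-p_1\rangle\le2\varepsilon\|p_2-p_1\|$. As $z_1,z_2\to z$, we have $p_2-p_1=d_S(z)(v_1-v_2)+o(1)$, so $\|v_1-v_2\|\le2\varepsilon+o(1)$. Since the $v_j$ are unit vectors, (N3) shows that every element of $\partial d_S(z)$ has norm at least $1-2\varepsilon$. Thus, for no $\alpha<1$ can ball-compactness in the theory of positively $\alpha$-far sets be replaced by weak compactness and $(\mathrm P_\infty)$.

## 8 Application to a viscoelastic string on a rough foundation

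The contact model of [16, Section 6] has a convex nonpenetration constraint. For a string, Theorem 8 allows a foundation with any Lipschitz profile.

Let $V=\{u\in H^1((0,1);\mathbb R^3):u(0)=0\}$. Let $A,B:V\to V^*$ be bounded linear operators, with $A$ symmetric and coercive. Let $\mathcal M(t,s):V\to V^*$ be a strongly measurable family of linear operators with $\|\mathcal M(t,s)\|\le\kappa(t)$, where $\kappa\in L^1(I)$. Let $f\in L^1(I;V^*)$. Given an $L$-Lipschitz function $g:I\times[\frac12,1]\times\mathbb R^2\to\mathbb R$, put
$$
K(t)=\big\{u\in V:u_3(\xi)\ge g(t,\xi,u_1(\xi),u_2(\xi))\text{ for all }\xi\in[\tfrac12,1]\big\}.
$$

**Proposition 12.** For every $u_0\in K(0)$, there is $u\in\operatorname{AC}(I;V)$ with $u(0)=u_0$ and
$$
f(t)-A\dot u(t)-Bu(t)-\int_0^t\mathcal M(t,s)u(s)\,ds\in N(K(t);u(t))\subset V^*\quad\text{a.e.}
$$

*Proof.* Equip $V$ with the scalar product $(v,h)_A=\langle Av,h\rangle$. Applying $A^{-1}$ turns the problem into (1) with $F=\{0\}$, and $(\mathcal H^f)$ holds.

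Let $\omega(\xi)=(0,0,\min\{2\xi,1\})$. The closed set $K(t)$ contains large multiples of $\omega$. For $u\in K(t)$ and $h\in V$,
$$
u+h+\big((1+L)\|h\|_\infty+L|t-s|\big)\omega\in K(s).
$$
Taking $h=0$ gives $(\mathcal H^C)$. Taking $s=t$ and replacing $h$ by $\lambda h$, with $\lambda\downarrow0$, gives
$$
(v,h)_A\le(1+L)\|\omega\|_A\|h\|_\infty\qquad\text{for all }(u,v)\in\mathcal N(K(t)).
$$
Weak convergence in $V$ implies uniform convergence, so $\operatorname{reach}_e(K(t))=\infty$. Theorem 8 applies. ∎

**Remark 4.** The set $K(t)$ is never ball-compact, since it is invariant under addition of functions in $V$ supported in $[0,\frac12]$. For the ridge $g=-|u_1|$, it is not prox-regular either. Indeed, the two configurations $s\min\{2\xi,1\}(\pm1,0,-1)$ are admissible, and their midpoint is at a distance of order $s$ from $K(t)$. Prox-regularity would make this distance $O(s^2)$.

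## 9 A fishery model with alternative conservation targets

Let $\Omega\subset\mathbb R^d$ be bounded and measurable, and let $\mathcal H=L^2(\Omega)$. We keep the recruitment, memory and harvesting terms $f_1,f_2,F$ of [16, Section 7], which are shown there to satisfy $(\mathcal H^f)$, $(\mathcal H^F)$ and (2). We also keep the Lipschitz biomass threshold $b:I\to\mathcal H$, and add a requirement on regional stocks.

Let $\Omega_1,\dots,\Omega_q\subset\Omega$ be disjoint reserves of positive measure. Put $\varphi_j=|\Omega_j|^{-1/2}\mathbf 1_{\Omega_j}$ and $\Lambda x=(\langle x,\varphi_j\rangle)_{j\le q}$. Let $Z(t)\subset\mathbb R^q$ be nonempty closed sets, Lipschitz in $t$, with $Z(t)+\mathbb R^q_+\subset Z(t)$. For example, $Z(t)$ may express that at least a given number of reserves meet their targets. Define
$$
C(t)=\{x\in\mathcal H:x\ge b(t)\text{ a.e.},\ \Lambda x\in Z(t)\}.
$$

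**Proposition 13.** With these data, problem (1) has a solution for every $x_0\in C(0)$.

*Proof.* Write $C(t)=S^1\cap S^2$, where $S^1=\{x\ge b(t)\}$ and $S^2=\Lambda^{-1}Z(t)$. The first set is convex. The proximal normals to the second lie in the span of the $\varphi_j$. By Proposition 4, both have infinite essential reach.

If $y_j\in S^j$, then $\max\{y_1,y_2\}\in C(t)$, and pointwise
$$
|\max\{y_1,y_2\}-x|\le|y_1-x|+|y_2-x|.
$$
Hence
$$
d_{C(t)}(x)\le d_{S^1}(x)+d_{S^2}(x)=\|(b(t)-x)_+\|+d_{Z(t)}(\Lambda x).
$$
Applied to $x\in C(s)$, this gives $(\mathcal H^C)$. By Proposition 4(5), it also gives $\operatorname{reach}_e(C(t))=\infty$. Theorem 8 applies. ∎

**Remark 5.** The set $C(t)$ contains a translate of the positive cone, so it is not ball-compact. Let $q=2$ and $Z(t)=\{\max\{z_1,z_2\}\ge c\}$, with $c>\max_j\langle b(t),\varphi_j\rangle$. For small $s>0$, a point $x\ge b(t)$ with $\Lambda x=(c-s,c-s)$ has the two nearest points $x+s\varphi_1$ and $x+s\varphi_2$. Thus $C(t)$ is not prox-regular.

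## 10 Conclusions and future work

For the existence of solutions to (1), prox-regularity and ball-compactness are two instances of one hypothesis, a positive lower bound on the essential reach. The projection estimate $(\mathrm P_\rho)$ describes the Hausdorff limits of sets with this property. It gives existence under uniform subsmoothness or after an arbitrarily small enlargement, and Theorem 11 shows that it does not give existence in general.

Several questions remain. The set in Theorem 11 has empty interior, and we do not know whether it can be replaced by a Lipschitz domain. We have not treated the state-dependent sets of [21], or perturbations with nonconvex values. Finally, it would be of interest to know whether, for uniformly subsmooth sets of positive essential reach, the compact solution set of Theorem 8 is an $R_\delta$-set.
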